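# Sharp Escape-Time Bounds for the Per-Parameter Lévy Model of SGD on Smooth Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Battash and Lindenbaum model stochastic gradient descent (SGD) by a stochastic differential equation in which every parameter has its own stable noise. They bound the escape time through the widths of the basin along the parameter axes. We determine how accurately these widths can predict it.

Let the loss be smooth and $\mu$-strongly convex with condition number $\kappa$, and let the basin be a sublevel set. Let the noises have constant amplitudes and indices in $[1/2,\alpha]$, where $\alpha<2$. Write $\Lambda$ for the rate of jumps longer than the axial widths, and assume $\Lambda\le\mu$. We prove that the mean escape time from the minimum lies between $c\kappa^{-\alpha/4}/\Lambda$ and $C\kappa^{\alpha/4}/\Lambda$, where $c$ and $C$ depend only on $\alpha$. Both ends are attained, up to constants, with two parameters.

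The classical one-jump law holds uniformly over these losses, in all dimensions, when $(\Lambda/\mu)\kappa^{\alpha/2}\log(e\kappa)\to0$. This threshold is sharp, including the logarithm. Finally, we construct losses, depending on the learning rate, on which the process exits on the side of the lighter-tailed parameter although the one-jump law predicts the heavier one.

## 1 Introduction

Neural networks are trained by SGD, and the noise of the method is thought to influence which minimum the training ends in. One step reads

$$w_{k+1}=w_k-\eta\nabla U(w_k)+\eta\,\xi_k,$$

where $U$ is the loss, $\eta$ is the learning rate and $\xi_k$ is the gradient noise.

Şimşekli, Sagun and Gürbüzbalaban [1] proposed to describe $\xi_k$ by a symmetric stable law. Battash and Lindenbaum [2] reported that the stability index varies between parameters. They therefore studied a stochastic differential equation (SDE) in which parameter $l$ is driven by its own $\alpha_l$-stable process. They gave upper bounds on the mean escape time and concluded that the parameters with the heaviest tails lead the escape.

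Their bounds see the basin through the distances from the minimum to the boundary along the axes. Let $\Lambda_l$ be the rate at which parameter $l$ jumps farther than these distances, and let $\Lambda=\sum_l\Lambda_l$. At a constant learning rate, the bound in [2] is a weighted sum of the times $1/\Lambda_l$.

For a fixed loss and vanishing noise, the mean escape time is asymptotic to $1/\Lambda$, and parameter $l$ causes the exit with probability about $\Lambda_l/\Lambda$. We call this the *one-jump law* [3, 4]. It does not say how small the noise must be when there are many parameters or the loss is badly conditioned. Nor does it bound the error before that point.

We study both questions for sublevel sets of smooth, $\mu$-strongly convex losses, with constant noise amplitudes and indices in $[1/2,\alpha]$. We assume $\Lambda\le\mu$, so that jumps across the basin are no more frequent than relaxation. The results are as follows.

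- The mean escape time differs from $1/\Lambda$ by a factor of at most $C\kappa^{\alpha/4}$ in either direction, whatever the number of parameters.
- Piecewise quadratic losses of two parameters attain both extremes.
- When $\Lambda/\mu$ is below a small multiple of $\kappa^{-\alpha/4}$, we find the smallest and largest possible mean escape times, up to constants, for each value of $\Lambda/\mu$.
- The one-jump law holds uniformly when $\Lambda/\mu\ll\kappa^{-\alpha/2}/\log(e\kappa)$, and this scale cannot be enlarged.
- The prediction for the exit direction is not uniform over losses, even when $\eta\kappa\to0$.

## 2 Related Work

Imkeller and Pavlyukevich [3] proved the one-jump law on the line. Imkeller, Pavlyukevich and Stauch [4] treated sums of one-dimensional stable noises with different indices. Later work covers multiplicative noise [5], an infinite-dimensional equation [6] and discretization [7]. Wang, Oh and Rhee [8] and Wang and Rhee [9] showed that clipping can force an exit to use several jumps. The exit laws in this literature are limits for a fixed drift and domain. In our examples nothing is clipped and one jump can always exit, yet two smaller jumps can be far more effective.

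Among non-asymptotic results, Pruitt [10] estimated exit times of Lévy processes from balls. Ryznar [11] computed the mean exit time from a ball for every symmetric stable process. Cauvin and Mertikopoulos [12] estimate concentration near a minimizer, and hitting times of its neighborhoods, for Lévy-driven mirror flows. Our Lemma 3.1 is a standard estimate of this kind. Comparing the basin with inscribed and circumscribed balls gives the factors $\kappa^{\pm\alpha/2}$. We know of no earlier bound that improves them uniformly in the dimension.

The proof of Proposition 3.3 borrows two ideas from the analysis of the last iterate of SGD. The first is a Moreau envelope whose parameter decreases to zero at a chosen time. It is used by Condat and Richtárik [13], who credit an observation of Grimmer and Shen; see also [14] and the related method of [15]. The second is to absorb the variance of a martingale into the descent term, as in [16, 17]. We combine these ideas with a bound on the effect of one jump in terms of the axial widths (Lemma 3.2).

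## 3 Framework

Fix $\alpha\in[1/2,2)$. Positive constants $c,C,c_0,C_0,\dots$, and those implicit in $\asymp$, depend only on $\alpha$.

An *instance* consists of the following data:

- a $\mu$-strongly convex loss $U:\mathbb R^N\to\mathbb R$ with $L$-Lipschitz gradient and minimum $U(0)=0$;
- a level $h>0$;
- indices $\alpha_l\in[1/2,\alpha]$ and amplitudes $\epsilon_l\ge0$, not all zero.

Let $Z^1,\dots,Z^N$ be independent symmetric stable processes with Lévy measures $\epsilon_l^{\alpha_l}|y|^{-1-\alpha_l}dy$. The training process solves

$$W_t=-\int_0^t\nabla U(W_s)\,ds+\sum_{l=1}^N Z_t^l e_l .$$

In [2], $\epsilon_l$ is proportional to $\eta^{1-1/\alpha_l}$. The basin is $\mathcal G=\{U<h\}$, and the escape time is $\sigma=\inf\{t:W_t\notin\mathcal G\}$. This is the escape criterion used in the network experiments of [2].

Let $(-d_l^-,d_l^+)$ be the intersection of $\mathcal G$ with axis $l$. Put

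$$\Lambda_l=\frac{\epsilon_l^{\alpha_l}}{\alpha_l}\big[(d_l^-)^{-\alpha_l}+(d_l^+)^{-\alpha_l}\big],\qquad \Lambda=\sum_l\Lambda_l,$$

$$\kappa=L/\mu,\qquad \delta=\Lambda/\mu,\qquad K=\kappa^{\alpha/4},\qquad \rho=\kappa^{-1/2}.$$

**Remark.** Replacing $W_t$ by $\sqrt{\mu/(2h)}\,W_{t/\mu}$ preserves $\kappa$, $\delta$ and each $\Lambda_l\sigma$. In the lemmas, examples and proofs we therefore take $\mu=1$, $L=\kappa$ and $h=1/2$. Then $\Lambda=\delta$, and $\mathcal G$ lies between the open balls of radii $\rho$ and $1$.

### 3.1 Jump intensity

Let $g(y)=\inf\{s>0:y\in s\mathcal G\}$ be the gauge of the basin, and let $\|y\|=\max\{g(y),g(-y)\}$. We write $|y|$ for the Euclidean norm. The gauge is subadditive, $\mathcal G=\{g<1\}$, and

$$|y|\le g(y)\le\sqrt\kappa\,|y|,\qquad U(y)\le g(y)/2\ \text{ if }g(y)\le1 .$$

Let $\nu$ be the Lévy measure of the whole noise. Define

$$\Psi(s)=\nu(g>s)=\sum_l\Lambda_ls^{-\alpha_l},\qquad \Theta(s)=\nu(|y|>s).$$

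Then $\Theta\le\Psi$ and $\nu(\|y\|>s)\le2\Psi(s)$. Also $\Psi(s)\le\delta s^{-\alpha}$ for $s\le1$, with the reverse inequality for $s\ge1$. A jump longer than $2$ always exits, so

$$\mathbb E\sigma\le1/\Theta(2)<\infty. \tag{1}$$

### 3.2 The distance from the minimum

**Lemma 3.1.** There is $C_0\ge1$ such that, for every $r>0$ and every integrable stopping time $S$,

$$\mathbb E\int_0^S\mathbf 1\{|W_t|\ge r\}\,dt\le C_0\Theta(r)\,\mathbb ES,\qquad P\Big(\sup_{t\le S}|W_t|\ge r\Big)\le C_0\Theta(r)\,\mathbb ES.$$

Moreover, if $r\ge0$, $T>0$ and $\max(r^\alpha,\delta)\le z^\alpha\le1$, then

$$\mathbb E\int_0^T|W_t|^\alpha\mathbf 1\{r\le|W_t|\le z\}\,dt\le C_0T\delta\log\frac{ez^\alpha}{\max(r^\alpha,\delta)}. \tag{2}$$

### 3.3 The small jumps

The axial widths are measured at the minimum. Away from it, the effect of a jump can be amplified by the factor

$$M(x)=1+\sqrt\kappa\,|x|.$$

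**Lemma 3.2.** Let $f$ be convex with $\kappa$-Lipschitz gradient and $0\le f\le U$. If $x\in\overline{\mathcal G}$ and $M(x)\|y\|\le1$, then both $|f(x+y)-f(x)|$ and $|\langle\nabla f(x),y\rangle|$ are at most $\frac32M(x)\|y\|$.

Choose $\gamma\in(0,1/4]$, $z\in(0,1]$ and an integer $m\ge1$, and put $b=\gamma/(2m+1)$. A jump $y$ made from $x$ is *small* if $\|y\|\le z$ and $3M(x)\|y\|\le b$. Otherwise it is *large*. The rate of large jumps from $x$ is at most

$$2\Psi(z)+18b^{-2}\,\Psi(1/M(x)). \tag{3}$$

Let $\zeta$ be the time of the first large jump.

**Proposition 3.3.** Start the process at any point where $U\le\frac12-\gamma$. For every $T>0$,

$$P(\sigma\le T,\ \sigma<\zeta)\le\Big(1+\frac{\kappa T}{\gamma}\Big)\Big(\frac{C\delta z^{1-\alpha/2}}{b}\Big)^m .$$

The analysis in [2] assumes that exits occur only at large jumps. Proposition 3.3 proves a quantitative form of this assumption in every dimension, with a cutoff that depends on the current position. The three statements of this section are proved in Appendices B.6–B.8.

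## 4 Theorems

We begin with the lower bound. For $\delta K\le1$ define

$$F=1+\delta K^2\log\frac{e}{\delta K}.$$

**Theorem 4.1.** Every instance with $\delta\le1$ satisfies

$$\mathbb E\sigma\ge\frac{c}{\sum_l\Lambda_l\kappa^{\alpha_l/4}}\ge\frac{c}{K\Lambda}.$$

If $\delta K\le1$, it also satisfies $\Lambda\,\mathbb E\sigma\ge c/F$.

The first bound is the one-jump formula with every width divided by $\kappa^{1/4}$. To see where the exponent comes from, suppose that a first jump moves the process a distance $r$ from the minimum. A second jump of relative size $1/(\sqrt\kappa\,r)$ may then exit. The two sizes are equal at $r=\kappa^{-1/4}$.

**Remark.** Theorem 4.1 remains true if the amplitudes are multiplied by predictable factors in $[0,1]$, with $\Lambda_l$ and $\delta$ computed from the original amplitudes. Its proof uses only that the jump compensator is symmetric and bounded by $\nu$. This covers learning rate decay and bounded state-dependent amplitudes.

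The escape can also be slower than the one-jump law predicts.

**Theorem 4.2.** Every instance with $\delta\le1$ satisfies $\Lambda\,\mathbb E\sigma\le C(1+K\sqrt\delta)$.

The next theorem gives matching examples.

**Theorem 4.3.** There is $c_0\in(0,1]$ such that, for every $\kappa\ge6$, the following instances exist with all indices equal to $\alpha$.

(a) An instance with $N=2$, positive amplitudes, $\delta\le1$ and $\Lambda\,\mathbb E\sigma\le C/K$.

(b) For each $0<\delta\le c_0/K$, an instance with $N\le2+\frac14\log_2\kappa$, one noisy parameter, and $\Lambda\,\mathbb E\sigma\le C/F$.

(c) For each $0<\delta\le c_0$, an instance with $N=2$, positive amplitudes, and $\Lambda\,\mathbb E\sigma\ge c(1+K\sqrt\delta)$.

Taking $\delta=c_0$ in (c) gives the range of the error.

**Corollary 4.4.** Over all instances with a given $\kappa\ge6$ and with $\delta\le1$,

$$\inf\Lambda\,\mathbb E\sigma\asymp\kappa^{-\alpha/4},\qquad\sup\Lambda\,\mathbb E\sigma\asymp\kappa^{\alpha/4}.$$

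The same holds over instances with $N=2$.

We next locate the regime in which the one-jump law is exact. Let $\sigma^*$ be the first time that some $Z^l$ makes a jump outside $(-d_l^-,d_l^+)$. This time is exponential with rate $\Lambda$, and the jump belongs to parameter $l$ with probability $\Lambda_l/\Lambda$.

**Theorem 4.5.** Consider any sequence of instances, of any dimensions, with $\delta K^2\log(e\kappa)\to0$. Then

$$P(\sigma=\sigma^*)\to1\qquad\text{and}\qquad\Lambda\,\mathbb E\sigma\to1.$$

Conversely, take any sequence of pairs $(\kappa,\delta)$ with $\delta\le c_0$ and $\delta K^2\log(e\kappa)\to\infty$. There are instances with these parameters for which $|\log(\Lambda\,\mathbb E\sigma)|\to\infty$.

For example, let $\alpha=3/2$, $\mu=1$ and $\Lambda\asymp\eta^{1/2}$. The condition then reads $\eta\ll\kappa^{-3/2}\log^{-2}(e\kappa)$. This is much stronger than the stability condition $\eta<2/\kappa$ of gradient descent.

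The last theorem concerns the exit direction. It uses the amplitude scaling of [2].

**Theorem 4.6.** Fix $1<\alpha_1<\alpha_2\le\alpha$, and let $\epsilon_l=\eta^{1-1/\alpha_l}$. There are losses $U_\eta$ on $\mathbb R^2$, with $\mu=1$ and $h=1/2$, such that as $\eta\to0$,

$$\eta\kappa\to0,\qquad\delta\to0,\qquad\Lambda_1/\Lambda\to1,$$

and yet

$$\big(W^1_\sigma/d_1^+,\ W^2_\sigma/d_2^+\big)\to(0,1)\quad\text{in probability}.$$

Thus, in units of the widths, the exit point is the end of the lighter-tailed axis. The one-jump law gives that axis vanishing probability. The theorems are proved in Appendices B.1–B.5.

## 5 Examples

Write $s_+=\max(s,0)$ and $s_-=\max(-s,0)$. Let $H_a(s)=\int_0^s\min(t_+,a)\,dt$ be the one-sided Huber function. Throughout this section $\kappa\ge6$.

**Fast escape.** For $\rho\le a\le1$, let

$$U(u,p)=\tfrac12(u^2+p^2)+H_{5a}(u-p)+\tfrac\kappa8(p-a)_+^2. \tag{4}$$

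The last term is a steep wall at $p=a$. After $u$ makes a jump of order $a$, the drift presses $p$ against the wall. A jump of $p$ of order $\rho$ then exits. This loss gives Theorems 4.3(a) and 4.6.

**Fast escape at many scales.** Let $a_j=2^{j-1}a_1$ for $j=1,\dots,n$, where $\rho\le a_1\le a_n\le\sqrt\rho$. For $(u,p)\in\mathbb R\times\mathbb R^n$, put $q_j=p_j+\frac{a_j}2(u-1)$ and

$$U(u,p)=\tfrac12(u^2+|p|^2)+\sum_jH_{a_j}(u-a_j-p_j)+\tfrac\kappa8\sum_j(q_j)_+^2. \tag{5}$$

Only $u$ receives noise. The walls are tilted so that $u$ can make both jumps. Each scale contributes the same order to the escape rate, which produces the logarithm in $F$.

**Slow escape.** Let

$$U(u,p)=\tfrac12(u^2+p^2)+\tfrac12(u-p)_+^2+\tfrac12(-u-p)_+^2+\tfrac{\kappa-3}2\,p_-^2. \tag{6}$$

Here a wall is next to the minimum, which makes $\Lambda_2$ large. Fluctuations of $u$ in either direction push $p$ away from that wall.

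All three losses are $1$-strongly convex with minimum $U(0)=0$. Their gradients have Lipschitz constants at most $3+\kappa/4$, $n+2+\kappa/3$ and $\kappa$, respectively. Each of these is at most $\kappa$, since $n\le1+\frac14\log_2\kappa$.

## 6 Conclusions

For sublevel sets of smooth strongly convex losses with $\Lambda\le\mu$, the one-jump formula gives the mean escape time of the Lévy model up to a factor of order $\kappa^{\alpha/4}$, and this factor is optimal. The number of parameters causes no further loss. The error arises because the drift turns the fluctuations of one parameter into motion of another, toward a wall or away from it.

**Limitations and Future Research.** The results concern the SDE, and we do not treat the discrete iteration. We do not claim that Theorem 4.1 is sharp for each $\delta$ in $(c_0/K,1]$, or for each list of unequal indices. The logarithmic example uses noiseless parameters. Our examples are only piecewise quadratic, whereas [2] also approximates the loss by a single quadratic near the minimum. The loss in Theorem 4.6 depends on $\eta$, so that theorem does not contradict the exit law for a fixed loss.

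## A Additional details

### A.1 Stochastic calculus

The process $W$ has no continuous martingale part. By mollification, Itô's formula therefore applies to functions that are $C^1$ in $(t,x)$ with locally Lipschitz spatial gradient. We also use the compensation formula: the expected number of jumps of a given kind up to a stopping time equals the expected time integral of their rate.

### A.2 The Moreau envelope

For $\tau>0$, let

$$U_\tau(x)=\min_p\Big\{U(p)+\frac{|x-p|^2}{2\tau}\Big\}.$$

The following facts are standard. The envelope is convex in $x$ and $C^1$ in $(\tau,x)$. If $p$ is the minimizer, then $G:=\nabla U_\tau(x)=(x-p)/\tau=\nabla U(p)$ and $\partial_\tau U_\tau=-|G|^2/2$. The gradient is $\min(\kappa,1/\tau)$-Lipschitz, and $0\le U_\tau(x)\le\min\{U(x),|x|^2/(2\tau)\}$.

We need two consequences:

$$\langle G,\nabla U(x)\rangle\ge|G|^2,\qquad U(x)\le(1+\kappa\tau)U_\tau(x). \tag{7}$$

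The first is the inequality $\langle\nabla U(x)-\nabla U(p),x-p\rangle\ge0$. For the second, smoothness and $|G|^2\le2\kappa U(p)$ give

$$U(x)\le U(p)+\tau|G|^2+\tfrac12\kappa\tau^2|G|^2\le(1+\kappa\tau)\big(U(p)+\tfrac12\tau|G|^2\big).$$

### A.3 Three tools for the examples

**Splitting the noise.** Fix $c_1>0$ small enough that the following holds whenever $\epsilon_l\le c_1r$. The jumps of $Z^l$ longer than $r$ arrive at rate at most $1/(4C_0)$. With probability at least $1/2$, the independent remainder stays within $r$ of its initial value on a given interval of length $3$. This choice is possible by Kolmogorov's inequality: the rate is $2(\epsilon_l/r)^{\alpha_l}/\alpha_l$, and the variance of the remainder is $6r^2(\epsilon_l/r)^{\alpha_l}/(2-\alpha_l)$.

**Repeated attempts.** Suppose $C_0\Theta(r)\le1/2$. Suppose also that, for every $s$, we have $P(\sigma\le s+3\mid\mathcal F_s)\ge Q$ on $\{\sigma>s,\ |W_s|<r\}$. Then

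$$\mathbb E\sigma\le6/Q. \tag{8}$$

Indeed, by Lemma 3.1,

$$3\ge\int_0^\infty P(s<\sigma\le s+3)\,ds\ge Q\,\mathbb E\int_0^\sigma\mathbf 1\{|W_s|<r\}\,ds\ge\tfrac12Q\,\mathbb E\sigma.$$

**Pressing against a level.** Let $dp=f_t\,dt+dY$ on $[s,t]$, where $Y$ is càdlàg with oscillation at most $\omega$. Suppose $f\ge w\ge0$ whenever $p<p_*$. Then

$$p_t\ge\min\{p_*,\ p_s+w(t-s)\}-\omega. \tag{9}$$

To see this, integrate from $s$ if $p<p_*$ throughout. Otherwise, integrate from the last time at which $p$ or its left limit is at least $p_*$.

## B Proofs

### B.1 Proof of Theorem 4.1

Take $\gamma=1/4$, and fix an integer $m$ with $(m-1)\min\{\alpha/4,(2-\alpha)/8\}\ge2$.

An exit by time $T$ requires one of three events: $|W|$ reaches $z$, a large jump is made from a point with $|x|<z$, or the exit precedes all large jumps. Lemma 3.1, (3) and Proposition 3.3 give

$$P(\sigma\le T)\le CT\Psi(z)+C\,\mathbb E\int_0^T\Psi\Big(\frac1{M(W_t)}\Big)\mathbf 1\{|W_t|<z\}\,dt+C(1+\kappa T)\big(\delta z^{1-\alpha/2}\big)^m. \tag{10}$$

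For the first claim, take $z=\kappa^{-1/4}$ and $R=\Psi(z)=\sum_l\Lambda_l\kappa^{\alpha_l/4}$. When $|x|<z$ we have $M(x)\le2/z$, so $\Psi(1/M(x))\le4R$. The first two terms of (10) are therefore at most $CRT$.

For the second claim, take $z^{-\alpha}=\max(1,\delta K^2)$ and $R=\delta F$. Then $\Psi(z)\le R$ and $1\le z^\alpha/\delta\le(\delta K)^{-2}$. Moreover,

$$\Psi(1/M(x))\le\delta M(x)^\alpha\le4\delta(1+K^2|x|^\alpha).$$

By (2) with $r=0$, the first two terms of (10) are again at most $CRT$.

In both cases $R\ge\delta$ and $\delta z^{1-\alpha/2}\le\delta$. The last quantity $\delta z^{1-\alpha/2}$ is also at most $\kappa^{-(2-\alpha)/8}$ in the first case and $\kappa^{-\alpha/4}$ in the second. Hence $(\delta z^{1-\alpha/2})^m\le\delta\kappa^{-2}$, and

$$P(\sigma\le T)\le CRT+C\kappa^{-2}.$$

If $\kappa$ exceeds a constant $\kappa_0$, this is at most $1/2$ for $T=c/R$. If $\kappa\le\kappa_0$, Lemma 3.1 directly gives $P(\sigma\le T)\le C_0\Theta(\rho)T\le C_0\kappa_0RT$. Either way, $\mathbb E\sigma\ge c/R$. ∎

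### B.2 Proof of Theorem 4.2

If $g(y)>M(x)$, then $g(x+y)\ge g(y)-g(-x)>1$, so the jump exits. At most one such jump occurs up to time $\sigma$. Compensation and Lemma 3.1 give, for every $r>0$,

$$1\ge\Psi(1+\sqrt\kappa\,r)\,\big(1-C_0\Theta(r)\big)\,\mathbb E\sigma. \tag{11}$$

If $\mathbb E\sigma\le8C_0$, the claim follows from $\delta\le1$. Otherwise choose $r^\alpha=8C_0/\mathbb E\sigma<1$. By (1),

$$C_0\Theta(r)\le C_0(2/r)^\alpha\Theta(2)\le1/2.$$

Now (11) yields

$$\delta\,\mathbb E\sigma\le8(1+K^2r^\alpha)=8+64C_0K^2/\mathbb E\sigma.$$

Solving this quadratic inequality gives $\delta\,\mathbb E\sigma\le C(1+K\sqrt\delta)$. ∎

### B.3 Proof of Theorem 4.3

**Part (a).** For the loss (4), the widths $d_1^\pm$ and $d_2^-$ lie in $[2^{-1/2},1]$, and $d_2^+\in[a,a+2\rho]$. We claim that, for any admissible indices and any amplitudes $0<\epsilon_1\le c_1a$ and $0<\epsilon_2\le c_1\rho$,

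$$\mathbb E\sigma\le C(a/\epsilon_1)^{\alpha_1}(\rho/\epsilon_2)^{\alpha_2}. \tag{12}$$

Let $\sigma>s$ and $|W_s|<a$. Split $Z^1$ at length $a$ and $Z^2$ at length $\rho$. Consider the following event on $[s,s+3]$.

- The two remainders stay within $a$ and $\rho$, respectively, of their initial values.
- $Z^1$ has exactly one long jump. It occurs in $(s,s+1]$ and is at least $16e^3a$.
- $Z^2$ has exactly one long jump. It occurs at a time $t_2\in(s+2,s+3]$ and is at least $4\rho$.

This event is independent of $\mathcal F_s$ and has probability at least $c(\epsilon_1/a)^{\alpha_1}(\epsilon_2/\rho)^{\alpha_2}$.

Suppose that it occurs and that $\sigma>s+3$. Then $p<a+2\rho\le3a$ on the whole interval. We have $du=-(u+H_{5a}')\,dt+dZ^1$ with $0\le H_{5a}'\le5a$. Variation of constants gives, on $[s+1,s+3]$,

$$u\ge16a-a-2a-5a=8a.$$

The subtracted terms account for the initial value, the remainder (after integration by parts) and the Huber force. Hence $H_{5a}'(u-p)=5a$ on that interval.

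The drift of $p$ is nonnegative when $p<0$, so (9) gives $p_{s+1}\ge-a-2\rho\ge-3a$. On $[s+1,t_2)$ the drift is at least $4a$ when $p<a$, so (9) gives $p_{t_2-}\ge a-2\rho$. Then $p_{t_2}\ge a+2\rho$, a contradiction. The event therefore forces an exit, and (8) proves (12).

Now take $\alpha_1=\alpha_2=\alpha$, $a=\sqrt\rho$, $\epsilon_1=c_1a$ and $\epsilon_2=c_1\rho$. Then $\mathbb E\sigma\le C$. The widths give $\delta\le14\sqrt{c_1}/K$, which is at most $1/K$ for small $c_1$. This proves (a).

**Part (b).** Use the loss (5), with noise $Z$ of amplitude $\epsilon$ on $u$ only. We have $U(u,0)=u^2/2$ for $u\le0$. For $0\le u\le1$,

$$U(u,0)\le\tfrac12u^2+u\sum_{a_j\le u}a_j\le\tfrac52u^2.$$

Thus $d_1^\pm\in[5^{-1/2},1]$ for every choice of scales. The amplitude that gives $\Lambda=\delta$ therefore satisfies $\epsilon^\alpha\asymp\delta$ and $\epsilon^\alpha\le\delta$.

Set $a_1=\max(\delta^{1/\alpha}/c_1,\rho)$. If $c_0$ is small, $\delta K\le c_0$ implies $a_1\le\sqrt\rho$. Let $n$ be the largest integer with $a_n\le\sqrt\rho$, and then choose $\epsilon$ so that $\Lambda=\delta$. We obtain

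$$\epsilon\le c_1a_1,\qquad\sum_ja_j^2\le\tfrac43\rho,\qquad n\ge c\min\Big\{\log(e\kappa),\ \log\frac e{\delta K}\Big\}. \tag{13}$$

*Dynamics before exit.* Put $V_j=\frac\kappa4(q_j)_+$ and $h_j=H_{a_j}'(u-a_j-p_j)$. Then

$$\dot p_j=-p_j+h_j-V_j,\qquad du=-\Big(u+\sum_jh_j\Big)dt-\sum_j\frac{a_j}2V_j\,dt+dZ.$$

Before exit $u<1$. So $\dot p_j>0$ when $p_j<0$, and $\dot p_j<0$ when $p_j>a_j$. Hence $0\le p_j\le a_j$.

It follows that $0\le\sum_jh_j\le\sum_{a_j<u}a_j\le2u_+$. We can therefore write $u+\sum_jh_j=k_tu$ with $k_t\in[1,3]$.

Over an interval of length $3$ before exit, the equation for $p_j$ gives $\int V_j\le4a_j$. The total wall force on $u$ thus satisfies

$$\int\sum_j\frac{a_j}2V_j\le2\sum_ja_j^2\le3a_1.$$

*An escape route at each scale.* Let $\sigma>s$ and $|W_s|<a_1$. Put $D=9e^9$ and split $Z$ at length $a_1$. Let $E_j$ be the event that, on $[s,s+3]$, the remainder stays within $a_1$ of its initial value and there are exactly two long jumps:

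- a jump $J\in[Da_j,2Da_j)$ in $(s,s+1]$;
- a jump of at least $4D\rho/a_j$ at a time $t_2\in(s+2,s+3]$.

Both sizes exceed $a_1$. The events $E_j$ are disjoint, and

$$P(E_j)\ge c\,\delta a_j^{-\alpha}\cdot\delta(\rho/a_j)^{-\alpha}=c\,\delta^2K^2.$$

Suppose that $E_j$ occurs and that $\sigma>s+3$. Solve the equation for $u$ pathwise with the kernel $\exp(-\int_r^tk)$. This kernel lies in $[e^{-9},1]$ and increases in $r$. The initial value, the remainder and the wall force contribute at most $a_1$, $2a_1$ and $3a_1$ in absolute value. So on $[s+1,t_2)$,

$$3a_j\le e^{-9}J-6a_1\le u\le J+6a_1\le3Da_j.$$

In particular $h_j=a_j$ there. Let $p_*=\frac{a_j}2(1-3Da_j)$. If $p_j<p_*$, then $q_j<0$ and $\dot p_j\ge a_j/2$. By (9), $p_j(t_2)\ge p_*$. After the second jump,

$$q_j\ge p_*-\tfrac12a_j+2D\rho=2D\rho-\tfrac32Da_j^2\ge2\rho.$$

This gives $U\ge1/2$, a contradiction.

By (8), $1/\mathbb E\sigma\ge cn\delta^2K^2$. By (1), also $1/\mathbb E\sigma\ge c\delta$. If $\delta\ge K^{-3}$, then (13) gives $n\ge c\log(e/(\delta K))$. If $\delta<K^{-3}$, then $F\le C$. In both cases $1/\mathbb E\sigma\ge c\delta F$.

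**Part (c).** If $\delta K^2\le1$, take $U(x)=|x|^2/2$ with equal amplitudes. Then $\Theta(1)=\delta$, and Lemma 3.1 with $S=\sigma$ gives $\delta\,\mathbb E\sigma\ge1/C_0$, which suffices.

Assume now that $\delta K^2>1$, and use the loss (6). Its widths are $d_1^\pm=2^{-1/2}$, $d_2^+=1$ and $d_2^-=\rho$. Choose the amplitudes so that $\Lambda_1=\sqrt\delta/(2K)$ and $\Lambda_2=\delta-\Lambda_1\ge\delta/2$. Then

$$\epsilon_1^\alpha\asymp\frac{\sqrt\delta}K,\qquad\epsilon_2^\alpha\asymp\frac\delta{K^2},\qquad\Big(\frac{\epsilon_2}{\epsilon_1}\Big)^\alpha\asymp\frac{\sqrt\delta}K.$$

Since $U\le\frac32(u^2+p^2)+\frac\kappa2p_-^2$, an exit requires $|W|\ge1/3$ or $p\le-\rho/2$. By Lemma 3.1, the first happens by time $T$ with probability at most $CT\sqrt\delta/K$.

For the second, note that $-\partial_pU\ge|u|-2p$. Hence

$$p_t\ge O_t+\int_0^te^{-2(t-s)}|u_s|\,ds,\qquad O_t=\int_0^te^{-2(t-s)}dZ^2_s.$$

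Each $O_j$ is symmetric stable with scale at most that of $Z_1^2$. For $t\in[j,j+1]$ we have $|O_t|\le|O_j|+2\sup_{[j,j+1]}|Z^2-Z^2_j|$. Lévy's maximal inequality and the stable tail bound give

$$P\Big(\sup_{[j,j+1]}|O|\ge x\Big)\le C(\epsilon_2/x)^\alpha\qquad(x>0). \tag{14}$$

In particular, $p$ reaches $-\rho/2$ during $[0,2]$ with probability at most $C\delta$.

For later times we bound the integral of $|u|$ from below in terms of $Z^1$ alone. Let $\phi_j(s)=\min(s-j,j+1-s)$ and $\chi_j=\int_j^{j+1}\phi_j\,dZ^1$. Since $|\partial_uU|\le3|u|$, integration by parts gives

$$|\chi_j|=\Big|\int_j^{j+1}\big(\phi_j\,\partial_uU-\phi_j'u\big)\,ds\Big|\le\frac52\int_j^{j+1}|u_s|\,ds.$$

Thus $p_t\ge O_t+c(|\chi_{j-2}|+|\chi_{j-1}|)$ for $t\in[j,j+1]$ and $j\ge2$.

The variables $\chi_j/\epsilon_1$ are independent copies of a fixed stable variable with bounded density, and they are independent of $O$. Conditioning on them in (14),

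$$P\Big(\inf_{[j,j+1]}p\le0\Big)\le C\epsilon_2^\alpha\,\mathbb E\big(|\chi_0|+|\chi_1|\big)^{-\alpha}\le C(\epsilon_2/\epsilon_1)^\alpha.$$

The expectation is finite because $|x|^{-\alpha}$ is locally integrable in the plane.

Altogether, $P(\sigma\le T)\le C\delta+CT\sqrt\delta/K$. For small $c_0$ this gives $\mathbb E\sigma\ge cK/\sqrt\delta$, which proves (c). ∎

### B.4 Proof of Theorem 4.5

Fix $\gamma\in(0,1/4]$, and take $z=1$, $m=6$ and $T=1/(\delta\sqrt\gamma)$. Constants $C_\gamma$ may depend on $\gamma$. Call a jump $y$ from $x$, made by time $T\wedge\sigma$, *irregular* in either of two cases:

1. $1-3\gamma<g(y)<1+\gamma$;
2. the jump is large and $|x|\ge\gamma\rho$.

The expected number of the first kind is at most $T(\Psi(1-3\gamma)-\Psi(1+\gamma))\le C\sqrt\gamma$. By (3), jumps of the second kind have rate at most $C_\gamma\delta K^2|x|^\alpha$. By (2) with $r=\gamma\rho$, their expected number is at most $C_\gamma\delta K^2\log(e\kappa)$, which tends to zero.

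Every other large jump up to $T\wedge\sigma$ starts at a point with $|x|<\gamma\rho$, so $\|x\|<\gamma$. If $g(y)\ge1+\gamma$, it exits. If $g(y)\le1-3\gamma$, it lands where $g\le1-2\gamma$, and hence $U\le\frac12-\gamma$. Call a jump of the latter kind a *restart*. By (3), the expected number of restarts is at most $C_\gamma\delta T\le C_\gamma$.

Apply Proposition 3.3 at time zero and, by the strong Markov property, at every restart. Consider the event that one of these times is followed, within time $T$, by an exit before the next large jump. Its probability is at most $C_\gamma(1+\kappa T)\delta^6$. This tends to zero, because $\delta\to0$ and eventually $\kappa\le\delta^{-2/\alpha}\le\delta^{-4}$.

Suppose that this event does not occur and that there is no irregular jump. Then an exit by time $T$ is caused by a jump with $g(y)\ge1$, and every such jump up to $T\wedge\sigma$ exits. So $\sigma=\sigma^*$ unless $\sigma^*>T$. We conclude that

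$$\limsup P(\sigma\ne\sigma^*)\le C\sqrt\gamma+e^{-1/\sqrt\gamma}.$$

Letting $\gamma\to0$ proves the first claim. Since $\Lambda\sigma^*$ is standard exponential, it also gives $\liminf\Lambda\,\mathbb E\sigma\ge1$.

For the reverse bound, use (11) with $r=\gamma\rho$. Here $\Theta(r)\le\gamma^{-\alpha}\delta K^2\to0$, so $\limsup\Lambda\,\mathbb E\sigma\le(1+\gamma)^\alpha$. Again let $\gamma\to0$.

In the converse statement, necessarily $\kappa\to\infty$. Along the terms with $\delta\le K^{-3/2}$, we eventually have $\delta K\le c_0$ and $F\ge c\delta K^2\log(e\kappa)\to\infty$, so we use Theorem 4.3(b). Along the other terms $K\sqrt\delta\ge K^{1/4}\to\infty$, so we use Theorem 4.3(c). ∎

### B.5 Proof of Theorem 4.6

Use the loss (4) with $\rho=\epsilon_2/c_1$ and $a=\eta^\beta$, where

$$0<\beta<\min\{1-1/\alpha_1,\ 1-\alpha_1/\alpha_2\}.$$

Then $\rho\ll\epsilon_1\ll a\ll1$ and $\eta\kappa=c_1^2\eta^{2/\alpha_2-1}\to0$. The widths of (4) give

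$$\Lambda_1\asymp\eta^{\alpha_1-1},\qquad\Lambda_2\asymp\eta^{\alpha_2-1-\beta\alpha_2}=o(\Lambda_1),\qquad d_2^+/a\to1.$$

By (12), $\Lambda\,\mathbb E\sigma\le Ca^{\alpha_1}\to0$.

Fix $r\in(0,1/3)$. Lemma 3.1 gives $P(|W_\sigma|\ge r)\le C_0r^{-\alpha}\Lambda\,\mathbb E\sigma\to0$. Hence $W_\sigma^1/d_1^+\to0$ in probability.

When $|W_\sigma|<r$, the first two terms of (4) sum to less than $1/6$. The wall term must then be positive, so $W_\sigma^2>a$. On the other hand, $W^2_{\sigma-}\le a+2\rho$. The expected number of jumps of $Z^2$ longer than $ra$ up to time $\sigma$ is at most $Cr^{-\alpha}\Lambda_2\mathbb E\sigma\to0$. Therefore

$$a<W_\sigma^2\le a+2\rho+ra$$

with probability tending to one. Since $r$ is arbitrary, $W_\sigma^2/d_2^+\to1$ in probability. ∎

### B.6 Proof of Proposition 3.3

Define

$$v=\int_{\|y\|\le z}\int_0^2\min\Big\{1,\frac{\|y\|^2}\tau\Big\}d\tau\,\nu(dy)=\int_{\|y\|\le z}\|y\|^2\log\frac{2e}{\|y\|^2}\,\nu(dy).$$

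Under $\nu$, the quantity $\|y\|$ has density at most $4\delta s^{-1-\alpha}$ on $(0,1]$. Hence $v\le C\delta z^{1-\alpha/2}$. Also $\int_{\|y\|\le z}|y|^2\nu(dy)\le v$.

Let $t_j=j\gamma/\kappa$. By a union bound, it suffices to prove for each $j\ge1$ that

$$P(t_{j-1}\le\sigma<t_j,\ \sigma<\zeta)\le(2v/b)^m. \tag{15}$$

We may assume $2v<b$. Define $\ell>0$ by $e^\ell=b/(2v)$, and put $\theta=\ell/b$.

*One small jump.* Fix $x\in\overline{\mathcal G}$ and $\tau\in(0,2]$. For a small jump $y$, write

$$G=\nabla U_\tau(x),\qquad\Delta=U_\tau(x+y)-U_\tau(x)=\langle G,y\rangle+B.$$

Lemma 3.2 and Appendix A.2 give $|\Delta|\le b/2$ and $0\le B\le\min\{b,|y|^2/(2\tau)\}$. Thus $\Delta^2\le2|G|^2|y|^2+2bB$. Using $e^s\le1+s+\frac12s^2e^{|s|}$ and $1+\ell e^{\ell/2}\le e^\ell$, we get

$$e^{\theta\Delta}-1-\theta\langle G,y\rangle\le\theta B+\theta^2e^{\ell/2}\big(|G|^2|y|^2+bB\big)\le\theta e^\ell\Big(B+\frac{|G|^2|y|^2}b\Big).$$

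The integral of this expression over all small jumps is at most

$$\tfrac12\theta|G|^2+\theta I(\tau),\qquad I(\tau)=e^\ell\int_{\|y\|\le z}\min\Big\{1,\frac{\|y\|^2}\tau\Big\}\nu(dy). \tag{16}$$

Note that $\int_0^2I(\tau)\,d\tau=e^\ell v=b/2$.

*A supermartingale.* Let $s_j=(t_j-2)_+$. On $\{\sigma>s_j\}$, define for $s_j\le t<t_j$

$$X_t=U_{t_j-t}(W_t),\qquad Y_t=\mathbf 1\{t<\zeta\}\exp\Big(\theta X_t-\theta\int_{s_j}^tI(t_j-r)\,dr\Big).$$

By (7), the time derivative and the gradient drift together contribute

$$\tfrac12|G|^2-\langle G,\nabla U\rangle\le-\tfrac12|G|^2$$

to the drift of $X$. This cancels the first term of (16), and the integral in the exponent cancels the second. The set of small jumps is symmetric, so it needs no further compensation. A large jump sends $Y$ to zero. By Itô's formula, $Y$ stopped at $\sigma$ is a nonnegative local supermartingale, hence a supermartingale.

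*The endpoints.* We have $X_{s_j}\le\frac12-\gamma$. If $s_j=0$, this follows from the hypothesis and $U_\tau\le U$. If $s_j>0$, it follows from $X_{s_j}\le|W_{s_j}|^2/4\le1/4$.

On the event in (15), we have $0<t_j-\sigma\le\gamma/\kappa$ and $U(W_\sigma)\ge1/2$. By (7),

$$X_\sigma\ge\frac1{2(1+\gamma)}\ge\frac12-\frac\gamma2.$$

The maximal inequality for $Y$ now bounds the probability in (15) by

$$e^{-\theta(\gamma-b)/2}=e^{-\ell m}=(2v/b)^m.\qquad∎$$

### B.7 Proof of Lemma 3.2

Let $s=\|y\|\in(0,1]$ and $x'=(1-s)x+s(y/s)$. Both $x$ and $y/s$ lie in $\overline{\mathcal G}$. By convexity,

$$f(x')\le\min\{1/2,\ f(x)+s/2\}.$$

Since $f\ge0$ has $\kappa$-Lipschitz gradient, $|\nabla f(x')|\le\sqrt{2\kappa f(x')}\le\sqrt\kappa$. Now $x+y=x'+sx$ and $\sqrt\kappa\,s|x|\le1$. Therefore

$$f(x+y)-f(x)\le\tfrac12s+\sqrt\kappa\,s|x|+\tfrac12\kappa s^2|x|^2\le\tfrac32sM(x).$$

The same bound holds for $-y$. Both claims follow from

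$$f(x)-f(x-y)\le\langle\nabla f(x),y\rangle\le f(x+y)-f(x).\qquad∎$$

### B.8 Proof of Lemma 3.1

Let $f(x)=\log(1+|x|^2/r^2)$. Strong convexity gives

$$-\langle\nabla f(x),\nabla U(x)\rangle\le-\frac{2|x|^2}{r^2+|x|^2}\le-\mathbf 1\{|x|\ge r\}.$$

By concavity of the logarithm,

$$\tfrac12\big(f(x+y)+f(x-y)\big)-f(x)\le\log(1+|y|^2/r^2).$$

Since $\nu$ is symmetric, the jump part of the generator applied to $f$ is at most

$$\int\log(1+|y|^2/r^2)\,\nu(dy)=\int_0^\infty\frac{2s}{1+s^2}\,\Theta(rs)\,ds\le C\Theta(r).$$

The last step uses $\Theta(rs)\le\Theta(r)\max(s^{-\alpha},s^{-1/2})$. Itô's formula, localization and Fatou's lemma give

$$\mathbb Ef(W_S)+\mathbb E\int_0^S\mathbf 1\{|W_t|\ge r\}\,dt\le C\Theta(r)\,\mathbb ES.$$

This proves the first bound. For the second, stop also when $|W|$ first exceeds $r/2$, at which point $f\ge\log(5/4)$.

Finally, by the layer-cake formula and the first bound, the left side of (2) is at most

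$$T\int_0^{z^\alpha}\min\Big\{1,\frac{C_0\delta}{\max(s,r^\alpha)}\Big\}\,ds\le C_0T\delta\int_0^{z^\alpha}\frac{ds}{\max(s,r^\alpha,\delta)}.$$

This equals the right side of (2). ∎
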